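\documentclass{amsart}
\title[Stability characterizes $SL$]{On the characterization of single linkage hierarchical clustering by its stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{cor}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\T}{\mathfrak{T}}
\newcommand{\dgh}{d_{\mathcal{GH}}}
\newcommand{\hu}{\hat u}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{abstract}
Single linkage does not increase Gromov--Hausdorff distances. We prove a converse: a permutation invariant hierarchical clustering method with this property which fixes two-point spaces is single linkage, up to isometry of the output. Without permutation invariance it suffices to fix the ultrametric spaces with at most five points, and four points do not suffice. We also give sharp bounds for larger Lipschitz constants, show that every permutation invariant convergent method suffers from the chaining effect, and weaken the axioms in the characterization of single linkage by Mart\'inez-P\'erez.
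\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Kleinberg \cite{Kle} showed that no method which outputs a single partition is at once scale invariant, rich and consistent. For hierarchical clustering ($HC$), natural axioms lead instead to uniqueness theorems, and the method they select is single linkage ($SL$). Let us regard the output of a method on a finite metric space $(X,d)$ as an ultrametric $u_X$ on $X$. Carlsson and M\'emoli \cite[Theorem 18]{CM} characterized $SL$ by three conditions:
\begin{itemize}
\item[(I)] $u_X=d$ when $X$ has two points.
\item[(II)] A $1$-Lipschitz map between two inputs is $1$-Lipschitz between the outputs.
\item[(III)] No positive value of $u_X$ is smaller than the least positive value of $d$.
\end{itemize}
Carlsson, M\'emoli, Ribeiro and Segarra \cite{CMRS} proved that III is redundant; see also \cite{CM2}. An older characterization is due to Jardine and Sibson \cite{JS}. Mart\'inez-P\'erez \cite[Corollary 3.7]{M3} characterized $SL$ by the following conditions:
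\begin{itemize}
\item[A1)] $u_X=d$ whenever $d$ is an ultrametric.
\item[A2)] If $X$ is a subspace of $Y$, then $u_Y\leq u_X$ on $X$.
\item[A3)] $u_X\geq u_{SL}$, where $u_{SL}$ is the output of $SL$.
\end{itemize}

A second basic fact is that $SL$ is $1$-Lipschitz for the Gromov--Hausdorff metric \cite[Proposition 26]{CM}. We call such methods \emph{$1$-stable}. The inequality has been extended to compact and to unbounded spaces \cite{MW,Mik}, and other kinds of perturbation are treated in \cite{MRR}. Stability plays no role in the uniqueness theorems of \cite{CM,CMRS,M3}. The closest result to a converse that we know is in \cite{M2}. There it is proved that, under some technical hypotheses, adding an unchaining condition to the $SL$ algorithm destroys stability. This applies to the method $SL(\alpha)$ of \cite{M1}, but only concerns methods of that particular recursive form.

We first strengthen the theorem of \cite{M3} directly. Under I and A2, it is enough to assume A3 for the last merge of the dendrogram. See Theorem \ref{Th: top}, which also contains the characterization by I and II.

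Our main result, Theorem \ref{Th: main}, is a converse of the stability inequality for arbitrary $HC$ methods. \emph{A permutation invariant, $1$-stable method satisfying I is $SL$, up to isometry.} Moreover, for $1$-stable methods each of A1, A2 and A3 is enough without the other two (A2 needs the normalization I), and permutation invariance can then be dropped. In fact, A1 need only be checked on spaces with at most five points. The number five and the Lipschitz constant $1$ are both optimal. See Examples \ref{Ex: four} and \ref{Ex: L}.

Conditions II and A2 say what happens to a given pair of points, and together with I they give $u_X\leq d$ at once. Gromov--Hausdorff stability only sees the isometry class of the output. The main work is therefore to find out which point of the output belongs to which point of the input. We do this by replacing the points with tight groups of different sizes, and proving that a stable method cannot change those sizes.

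The same construction applies beyond the constant $1$. A permutation invariant method with Lipschitz constant $L$ satisfies $u_X\leq L\,u_{SL}$ after relabelling (Theorem \ref{Th: bounds}). If its outputs merely converge whenever its inputs converge to a compact space, then it collapses fine samples of every connected compact space to a point (Theorem \ref{Th: chaining}). Thus the conflict between stability and unchaining found in \cite{M2} is not peculiar to linkage-based algorithms. For contrast, if merge heights are discarded, uncountably many methods satisfy the hierarchical form of Kleinberg's axioms and recover the hierarchy of every ultrametric \cite{KDGT}.

Table \ref{Table} lists the characterizations.

\section{Background and notation}

Metric spaces are nonempty and, unless otherwise stated, finite. An \emph{ultrametric} is a metric $u$ with $u(x,y)\leq\max\{u(x,z),u(z,y)\}$ for all $x,y,z$. For $r\geq 0$, the classes of the relation $u\leq r$ form a partition $\theta(r)$ into \emph{blocks}. The family $\theta$ is the \emph{dendrogram} of $u$.

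An \emph{$HC$ method} $\T$ assigns to every metric space $(X,d)$ an ultrametric space $\T(X)=(X,u_X)$ on the same set. It is \emph{permutation invariant} if every isometry $X\to Y$ is also an isometry $\T(X)\to\T(Y)$. A \emph{$t$-chain} is a finite sequence of points with consecutive distances at most $t$. Single linkage is the method $SL(X)=(X,u_{SL})$, where $u_{SL}(x,y)$ is the least $t$ for which a $t$-chain joins $x$ to $y$. Applying the ultrametric inequality along chains gives the following.

\begin{remark}\label{Rem: chain}
If $u$ is an ultrametric and $u\leq Ld$, then $u\leq L\,u_{SL}$.
\end{remark}

A \emph{correspondence} between $X$ and $Y$ is a set $R\subset X\times Y$ which projects onto both factors. Its \emph{distortion} is the supremum of $|d_X(x,x')-d_Y(y,y')|$ over $(x,y),(x',y')\in R$. We write $\rho(X,Y)$ for the infimum of all distortions, so that $\rho=2\dgh$; see \cite{BBI}. Limits of spaces refer to $\rho$, and $X\cong Y$ means that $X$ and $Y$ are isometric. We write $\|\cdot\|$ for the supremum norm. Two metrics on one set satisfy $\rho((X,d),(X,d'))\leq\|d-d'\|$.

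Let $U$ be an ultrametric space. Its \emph{heights} are
\[h_n(U):=\min\{r\geq 0 \mid \theta(r) \text{ has at most $n$ blocks}\},\qquad n\geq 1,\]
and we put $h_0(U):=\infty$. The heights are nonincreasing, every distance in $U$ is a height, and $h_n(U)=0$ exactly when $n\geq\#U$.

We call $n$ a \emph{level} of $U$ if $h_{n-1}(U)>h_n(U)$. Then the dendrogram contains a unique partition $P_n(U)$ with $n$ blocks. These blocks have diameter at most $h_n(U)$ and mutual distances at least $h_{n-1}(U)$. Both $1$ and $\#U$ are always levels.

If $J$ is a set of levels, the \emph{$J$-type} $U|J$ is the isomorphism class of the system formed by the finite sets $P_n(U)$, $n\in J$, and the maps which send a block to the coarser blocks containing it. If $\#U\in J$, the $J$-type records the sizes of the blocks.

\begin{lemma}\label{Lem: levels}
Let $R$ be a correspondence of distortion $\delta$ between ultrametric spaces $U$ and $V$. Then $|h_n(U)-h_n(V)|\leq\delta$ for all $n\geq1$. If $h_{n-1}(U)-h_n(U)>2\delta$, then $n$ is a level of $V$ and $R$ induces a bijection $P_n(U)\to P_n(V)$.

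In particular, the ultrametric spaces having all the levels in a finite set $J$ form an open set, on which the $J$-type is locally constant.
\end{lemma}

\begin{proof}
The images under $R$ of the blocks of $\theta(h_n(U))$ cover $V$ by at most $n$ sets of diameter at most $h_n(U)+\delta$. By symmetry, this proves the first claim.

Under the gap hypothesis,
\[h_n(V)\leq h_n(U)+\delta<h_{n-1}(U)-\delta\leq h_{n-1}(V).\]
Let $(x,y),(x',y')\in R$. If $x,x'$ share a block of $P_n(U)$, the distance from $y$ to $y'$ is at most $h_n(U)+\delta$, so $y,y'$ share a block of $P_n(V)$. Otherwise that distance is at least $h_{n-1}(U)-\delta$, and they do not. The bijections obtained at different levels respect inclusions, since they all come from $R$.
\end{proof}

\section{Single linkage hierarchical clustering}

\subsection{Characterization of $SL$}

Consider the following consequence of A3, which involves only one number for each space.
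\begin{itemize}
\item[A3$'$)] $\diam\T(X)\geq\diam SL(X)$.
\end{itemize}

\begin{theorem}\label{Th: top}
If $\T$ satisfies I, A2 and A3$'$, then $\T=SL$.
\end{theorem}

\begin{proof}
As in \cite[Proposition 3.4]{M3}, applying I and A2 to two-point subspaces gives $u_X\leq d$. Hence $u_X\leq u_{SL}$ for every $X$.

Let $x\neq y$, $\delta:=u_{SL}(x,y)$ and $A:=\{z\mid u_{SL}(x,z)<\delta\}$. Every distance between $A$ and $X\setminus A$ is at least $\delta$. Give $\mathbb{R}^X\times\mathbb{R}$ the supremum norm. Send $z$ to $(d(z,\cdot),0)$ if $z\in A$, and to $(d(z,\cdot),\delta)$ otherwise. This embeds $X$ isometrically in the union of two parallel hyperplanes.

Enlarge $X$ to a finite subset $Y$ of these hyperplanes in which any two points of the same hyperplane are joined by a $\delta/2$-chain. By the first paragraph, $u_Y\leq\delta/2$ on each hyperplane. By A3$'$, $\diam\T(Y)\geq\delta$. The ultrametric inequality now forces $u_Y(x,y)\geq\delta$, and A2 gives $u_X(x,y)\geq\delta$.
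\end{proof}

\begin{remark}
Theorem \ref{Th: top} contains \cite[Corollary 3.7]{M3}. It also contains \cite[Theorem 18]{CM} and the redundancy of III proved in \cite{CMRS}. Indeed, II implies A2. Moreover, a space $X$ with at least two points has a $1$-Lipschitz map onto two points at distance $\diam SL(X)$, so I and II imply A3$'$.
\end{remark}

\subsection{Stability of $SL$}

\begin{definition}
An $HC$ method $\T$ is
\begin{itemize}
\item \emph{$L$-stable} if $\dgh(\T(X),\T(Y))\leq L\,\dgh(X,Y)$ for all $X,Y$;
\item \emph{convergent} if $(\T(X_k))$ is a Cauchy sequence whenever $(X_k)$ converges to a compact metric space;
\item \emph{stable} if $\T(X_k)\to\T(X)$ whenever $X_k\to X$ and $X$ is finite.
\end{itemize}
\end{definition}

The last notion is that of \cite{M2,M3}. Each property implies the next; for the second implication, interleave $(X_k)$ with the constant sequence $X$. A stable method sends isometric spaces to isometric spaces, but it need not be permutation invariant in our sense.

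A correspondence of distortion $\delta$ carries $t$-chains to $(t+\delta)$-chains. This gives the stability theorem in the following form.

\begin{prop}[{\cite[Proposition 26]{CM}}]\label{Prop: CM}
The distortion of a correspondence between $SL(X)$ and $SL(Y)$ is at most its distortion between $X$ and $Y$. In particular, $SL$ is $1$-stable.
\end{prop}

To state the converse, let us weaken A1.
\begin{itemize}
\item[A1$_m$)] $\T(U)\cong U$ for every ultrametric space $U$ with at most $m$ points.
\end{itemize}
Thus A1$_2$ is condition I.

\begin{theorem}\label{Th: main}
Let $\T$ be a $1$-stable $HC$ method.
\begin{itemize}
\item[a)] If $\T$ is permutation invariant and satisfies I, then $\T(X)\cong SL(X)$ for every $X$.
\item[b)] If $\T$ satisfies A1$_5$, then $\T(X)\cong SL(X)$ for every $X$.
\item[c)] If $\T$ satisfies I and A2, then $\T=SL$.
\item[d)] If $\T$ satisfies A3, then $\T=SL$.
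\end{itemize}
\end{theorem}

The proof is given in Section \ref{Sec: chaining}. Part b) has a purely geometric consequence.

\begin{cor}
On isometry classes, $SL$ is the only $1$-Lipschitz retraction of the finite metric spaces onto the finite ultrametric spaces which preserves cardinality.
\end{cor}

\section{Basic properties of stable methods}

\begin{definition}
An $HC$ method is \emph{regular} if it has at least one of these properties: permutation invariance, A1$_5$, A2, A3.
\end{definition}

\subsection{Groups of nearby points}

For $0<s<1$, let $E_s(m_1,\dots,m_q)$ be the ultrametric space formed by $q$ \emph{groups} of sizes $m_1,\dots,m_q$. Distinct points are at distance $s$ within a group and at distance $1$ otherwise.

Let $\T$ be stable. As $s\to0$, the space $E_s=E_s(m_1,\dots,m_q)$ tends to a space with $q$ points, and hence so does $\T(E_s)$. By Lemma \ref{Lem: levels}, $q$ is a level of $\T(E_s)$ for small $s$. The diameters of the blocks of $P_q(\T(E_s))$ tend to $0$, and their mutual distances stay bounded away from $0$.

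\begin{prop}\label{Prop: sizes}
Let $\T$ be stable and regular, and let $m_1,\dots,m_q>q$. For all small $s$, the blocks of $P_q(\T(E_s))$ have sizes $m_1,\dots,m_q$, in some order.
\end{prop}

\begin{proof}
There are $q$ groups and $q$ blocks, so it suffices to show that one of the two partitions refines the other.

Suppose $\T$ is permutation invariant. Since $m_i>q$, two points of the $i$-th group share a block. Every permutation of this group is an isometry of $E_s$, so any two of its points share a block. (A similar symmetry argument is used in \cite{KDGT} to rule out binary outputs.)

Suppose A2 holds. If $x,y$ are in one group, then $u_{E_s}(x,y)\leq\diam\T(\{x,y\})$, which tends to $0$ by stability. Again each group lies in a block.

Suppose A3 holds. Points of different groups are at distance at least $1$ in $\T(E_s)$, so each block lies in a group.

Condition A1$_5$ needs a different argument, which occupies the next subsection.
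\end{proof}

\subsection{Ultrametric spaces with five points}

Write $[N]:=\{1,\dots,N\}$. Let $\mathcal{R}_N$ be the set of $[N]$-types of the $N$-point ultrametric spaces having all the levels in $[N]$. For $c\in\mathcal{R}_N$ and $J\subset[N]$, let $c|J$ be obtained by forgetting the partitions outside $J$. These objects correspond to the cells of the partition complex modulo the symmetric group, studied in \cite{Koz}.

An element $c\in\mathcal{R}_N$ is a rooted binary tree with $N$ unlabelled leaves and inner nodes numbered $1,\dots,N-1$. Node $k$ is the block of $P_k$ which splits in $P_{k+1}$. The tree is determined by its \emph{parent function} $p$ on $\{2,\dots,N-1\}$. This can be any function with $1\leq p(k)<k$ which takes no value more than twice.

Put $\partial_kc:=c|([N]\setminus\{k+1\})$ for $1\leq k\leq N-2$. This is the tree $c$ with nodes $k$ and $k+1$ given the same number; if $p(k+1)=k$, they are fused into one node with three children. If $p(k+1)\neq k$, exchanging the numbers $k$ and $k+1$ gives a tree $s_kc\in\mathcal{R}_N$ with $\partial_ks_kc=\partial_kc$.

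Call $F\colon\mathcal{R}_N\to\mathcal{R}_N$ \emph{coherent} if, for every $J\subset[N]$, the equality $c|J=c'|J$ implies $F(c)|J=F(c')|J$.

\begin{lemma}\label{Lem: five}
Let $N\geq5$ and let $F$ be coherent. If $F(c)|[5]=c|[5]$ for every $c$, then $F$ is the identity.
\end{lemma}

\begin{proof}
We use induction on $N$. The case $N=5$ is the hypothesis, so let $\ell:=N-1\geq5$. The rule $c|[N-1]\mapsto F(c)|[N-1]$ defines a coherent map of $\mathcal{R}_{N-1}$, which is the identity by induction. Hence the parent functions $p$ of $c$ and $\bar p$ of $F(c)$ agree except possibly at $\ell$. We must prove $\bar p(\ell)=p(\ell)$. Note that coherence gives
\begin{equation}\label{Eq: fixed}
F(c')=c' \text{ and } c|J=c'|J \quad\Longrightarrow\quad F(c)|J=c|J.
\end{equation}
Note also that $c|\{N-2,N\}$ records exactly whether $p(\ell)=\ell-1$. In that case $P_{N-2}$ has one block of size three, and otherwise it has two blocks of size two.

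\emph{Case 1: $p(\ell)\notin\{\ell-1,p(\ell-1)\}$.} For any tree, $\partial_{\ell-1}$ determines the set of parents of $\ell-1$ and $\ell$, with $\ell-1$ removed. For $F(s_{\ell-1}c)$ this set contains $p(\ell)$, which is the parent of $\ell-1$ in that tree. By coherence, $\partial_{\ell-1}F(c)=\partial_{\ell-1}F(s_{\ell-1}c)$. Thus $p(\ell)\in\{p(\ell-1),\bar p(\ell)\}$, and so $\bar p(\ell)=p(\ell)$.

\emph{Case 2: $p(\ell)=\ell-1$.} Consider first the tree $c_0$ with parent function
\[p_0(k)=k-1\quad(k\leq\ell-2),\qquad p_0(\ell-1)=1,\qquad p_0(\ell)=\ell-1.\]
In $c_1:=s_{\ell-2}c_0$, the parent of $\ell$ is $\ell-2$ and the parent of $\ell-1$ is $\ell-3$. By Case 1, $F(c_1)=c_1$, so $\partial_{\ell-2}F(c_0)=\partial_{\ell-2}c_0$ by \eqref{Eq: fixed}. Therefore the parent of $\ell$ in $F(c_0)$ is $\ell-2$ or $\ell-1$, and it is a child of node $1$. Node $\ell-2$ has parent $\ell-3\neq1$, because $\ell\geq5$. Hence $F(c_0)=c_0$.

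For any other $c$ in this case, \eqref{Eq: fixed} with $c'=c_0$ and $J=\{N-2,N\}$ gives $\bar p(\ell)=\ell-1$.

\emph{Case 3: $p(\ell)=p(\ell-1)=a$.} Suppose $a<\ell-2$. Since $a$ has only two children, $p(\ell-2)\neq a$. Thus $s_{\ell-2}c$ falls under Case 1, and $\partial_{\ell-2}F(c)=\partial_{\ell-2}c$. Node $a$ keeps its number in this tree, so $\bar p(\ell)=a$.

Suppose $a=\ell-2$. Let $c'$ be obtained from $c$ by changing $p(\ell)$ to $\ell-1$. Then $\partial_{\ell-2}c'=\partial_{\ell-2}c$, since in both trees the children of the fused node are $\ell$ and two leaves. By Case 2 and \eqref{Eq: fixed}, $\bar p(\ell)\in\{\ell-2,\ell-1\}$. Finally, \eqref{Eq: fixed} applied to $c_1$ and $J=\{N-2,N\}$ excludes $\bar p(\ell)=\ell-1$.
\end{proof}

Given $c\in\mathcal{R}_N$ and $h=(h_1\geq\dots\geq h_{N-1}\geq 0)$, let $c(h)$ be the following ultrametric space. Two distinct leaves of $c$ are at distance $h_k$ if their nearest common ancestor is node $k$, and leaves at distance $0$ are identified. With $h_N:=0$, we have
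\[h_n(c(h))=h_n \qquad\text{and}\qquad \rho(c(h),c(h'))\leq\|h-h'\|.\]

\begin{proof}[Proof of Proposition \ref{Prop: sizes} under A1$_5$]
We may assume $q\geq2$, so that $N:=\sum m_i\geq6$. We build a coherent map from the action of $\T$ on spaces with widely separated heights.

Let $H$ be the compact set of all $h$ as above with $h_1\leq1$. For $2\leq n\leq N$, let $Z_n$ be the set of $h\in H$ such that, for some $c\in\mathcal{R}_N$, $n$ is not a level of $\T(c(h))$. It is closed, by stability and Lemma \ref{Lem: levels}. If $h_{n-1}>0=h_n$, then $c(h)$ and $\T(c(h))$ have $n$ points, so $h\notin Z_n$. By compactness, the nondecreasing function
\[g(r):=\inf\big(\{1\}\cup\{h_n\mid 2\leq n\leq N,\ h\in Z_n,\ h_{n-1}\geq r\}\big)\]
is positive on $(0,1]$. The function $\varepsilon(r):=\frac12\int_0^rg$ is continuous, and $0<\varepsilon(r)<\min\{r,g(r)\}$ on $(0,1]$.

For nonempty $J\subset\{2,\dots,N\}$, put
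\[W_J:=\{h\in H\mid h_{n-1}>0\text{ and }h_n\leq\varepsilon(h_{n-1})\text{ for all }n\in J\}.\]
If $h\in W_J$, then every $\T(c(h))$ has all the levels in $J$. Let $j:=\max J$. The set $W_J$ is the image of $(0,1]^{j-1}\times[0,1]^{N-j}$ under the continuous map $t\mapsto h$ given by
\[h_1=t_1,\qquad h_n=t_n\,\varepsilon(h_{n-1})\ \ (n\in J),\qquad h_n=t_nh_{n-1}\ \ (n\notin J),\]
for $2\leq n\leq N-1$. So $W_J$ is nonempty and connected, and $\T(c(h))|J$ does not depend on $h\in W_J$.

Define $F(c):=\T(c(h))|[N]$ for $h\in W_{\{2,\dots,N\}}$. This last set lies in every $W_J$, and therefore
\begin{equation}\label{Eq: F}
F(c)|J=\T(c(h))|J\qquad\text{for all }h\in W_J.
\end{equation}

Let $h^J\in W_J$ be given by $t_n=1$ for $n<j$ and $t_n=0$ for $n\geq j$. The space $c(h^J)$ has $j$ points, its set of levels is $J\cup\{1\}$, and its $J$-type is $c|J$. Hence its isometry class depends only on $c|J$. Level $1$ carries no information, so \eqref{Eq: F} shows that $F$ is coherent. For $J=\{2,3,4,5\}$ the space $c(h^J)$ has five points, and A1$_5$ gives $F(c)|[5]=c|[5]$. By Lemma \ref{Lem: five}, $F$ is the identity.

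Now choose $c$ whose partition $P_q$ has blocks of sizes $m_1,\dots,m_q$. Let $0<s\leq\varepsilon(1)$ and let $h=(1,\dots,1,s,\dots,s)$, with $q-1$ ones. Then $c(h)\cong E_s$ and $h\in W_{\{q,N\}}$. By \eqref{Eq: F}, $\T(E_s)|\{q,N\}=c|\{q,N\}$, as required.
\end{proof}

\subsection{Labelling the output}

\begin{prop}\label{Prop: label}
Let $\T$ be stable and regular, and let $X$ be a finite set. There is a continuous map $d\mapsto\hu_d$, from the metrics on $X$ to the ultrametrics on $X$, with the following properties.
\begin{itemize}
\item[i)] $(X,\hu_d)\cong\T(X,d)$.
\item[ii)] If metrics $d_k$ converge to a pseudometric $d_0$ and $d_0(x,y)=0$, then $\hu_{d_k}(x,y)\to0$.
\item[iii)] If $\T$ is $L$-stable, then $\|\hu_d-\hu_{d'}\|\leq L\|d-d'\|$.
\item[iv)] If $\T$ satisfies A1, then $\hu_v=v$ for every ultrametric $v$.
\end{itemize}
\end{prop}

\begin{proof}
Let $n=\#X$. Give the points $x\in X$ weights $w(x)>n$ which are distinct powers of $2$. A subset $C\subset X$ is then determined by $w(C):=\sum_{x\in C}w(x)$.

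Let $Y:=\{(x,i)\mid x\in X,\ 1\leq i\leq w(x)\}$. For a pseudometric $d$ on $X$ and $s>0$, let $Y(d,s)$ be the metric space in which distinct points $(x,i),(y,j)$ of $Y$ are at distance $\max\{d(x,y),s\}$. The space $V(d,s):=\T(Y(d,s))$ depends continuously on $(d,s)$. For a pseudometric $d_0$, consider the convex sets
\[\Omega_r(d_0):=\{(d,s)\mid d\text{ a pseudometric on }X,\ \|d-d_0\|<r,\ 0<s<r\}.\]

\emph{Sizes of the blocks.} Let $C_1,\dots,C_q$ be the classes of the relation $d_0=0$, and let $X_0$ be the quotient metric space. As $(d,s)\to(d_0,0)$, we have $Y(d,s)\to X_0$ and so $V(d,s)\to\T(X_0)$. We claim that, for small $r$,
\begin{equation}\label{Eq: sizes}
P_q(V(d,s))\text{ has blocks of sizes }w(C_1),\dots,w(C_q)\text{ for all }(d,s)\in\Omega_r(d_0).
\end{equation}

By Lemma \ref{Lem: levels}, $q$ is a level throughout $\Omega_r(d_0)$ when $r$ is small. By connectedness, the multiset of block sizes has a constant value $\mu(d_0)$ there. Now let $d_0$ vary in the convex set of pseudometrics with classes $C_1,\dots,C_q$. If $\|d_1-d_0\|<r$, then $\Omega_{r'}(d_1)\subset\Omega_r(d_0)$ for small $r'$. So $\mu$ is locally constant on this set, and hence constant. The set contains a pseudometric $d$ with values in $\{0,1\}$, for which $Y(d,s)=E_s(w(C_1),\dots,w(C_q))$. Proposition \ref{Prop: sizes} gives \eqref{Eq: sizes}.

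\emph{Definition of $\hu$.} Suppose that $n$ is a level of $V(d,s)$ and that, for each $x\in X$, the partition $P_n(V(d,s))$ has a block $B_x$ of size $w(x)$. Let $v_{d,s}(x,y)$ be the distance between $B_x$ and $B_y$. If $d_0$ is a metric, \eqref{Eq: sizes} shows that $v_{d,s}$ is defined on some $\Omega_r(d_0)$. It is continuous there. Indeed, by Lemma \ref{Lem: levels} at the levels $n$ and $\#Y$, a correspondence of small distortion between $V(d,s)$ and $V(d',s')$ is a bijection which carries each block onto the block of the same size.

Let $S$ be the finite set of ultrametrics $v$ on $X$ with $(X,v)\cong\T(X,d_0)$. By Lemma \ref{Lem: levels}, near $(d_0,0)$ the distance from $v_{d,s}$ to $S$ is at most $\rho(V(d,s),\T(X,d_0))$, which tends to $0$. Since $S$ is finite and the sets $\Omega_r(d_0)$ are connected, the limit
\[\hu_{d_0}:=\lim_{(d,s)\to(d_0,0)}v_{d,s}\]
exists and belongs to $S$. This gives i).

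In particular, $\hu_d=\lim_{s\to0}v_{d,s}$ for every metric $d$. So if $\|v_{d,s}-\hu_{d_0}\|\leq\eta$ on $\Omega_r(d_0)$, then $\|\hu_d-\hu_{d_0}\|\leq\eta$ for all metrics $d$ with $\|d-d_0\|<r$. Thus $\hu$ is continuous.

\emph{Proof of ii).} Let $C$ be the class of $d_0$ containing $x$ and $y$, and let $\eta>0$. Choose $r$ so that \eqref{Eq: sizes} holds and $h_q(V(d,s))<\eta$ on $\Omega_r(d_0)$. Fix $k$ with $\|d_k-d_0\|<r$. For small $s$, the partition $P_q(V(d_k,s))$ has a block of size $w(C)$, and this block is a union of blocks $B_z$ of $P_n(V(d_k,s))$. By the choice of weights, it is $\bigcup_{z\in C}B_z$. Hence $v_{d_k,s}(x,y)<\eta$, and $\hu_{d_k}(x,y)\leq\eta$.

\emph{Proof of iii).} We use that, among nearby spaces of equal cardinality, $\rho$ is the supremum distance modulo permutations; compare \cite{IT}. Fix a metric $d_0$, let $S$ be as above, and let $d$ be close to $d_0$. By Lemma \ref{Lem: levels}, an optimal correspondence between $(X,\hu_d)$ and $(X,\hu_{d_0})$ is a bijection. Its distortion is therefore the distance from $\hu_d$ to $S$. By continuity, the element of $S$ nearest to $\hu_d$ is $\hu_{d_0}$. Hence, for $d$ in a neighbourhood of $d_0$,
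\[\|\hu_d-\hu_{d_0}\|=\rho(\T(X,d),\T(X,d_0))\leq L\|d-d_0\|.\]

For arbitrary metrics $d,d'$, put $d^t:=(1-t)d+td'$. By continuity there is a largest $t\in[0,1]$ with $\|\hu_{d^t}-\hu_d\|\leq Lt\|d-d'\|$. The local estimate at $d^t$ shows that $t=1$.

\emph{Proof of iv).} Fix $r>0$. For $0<t\leq1$, let $v_t$ be the ultrametric obtained from $v$ by multiplying by $t$ all distances which are at most $r$. By i) and A1, $(X,\hu_{v_t})\cong(X,v_t)$. So the values of $\hu_{v_t}$ above $r$ are values of $v$. By continuity, the partition defined by $\hu_{v_t}\leq r$ does not depend on $t$. It has as many blocks as the partition defined by $v\leq r$, and by ii), letting $t\to0$, the latter refines it. The two partitions are therefore equal. Taking $t=1$ and varying $r$ gives $\hu_v=v$.
\end{proof}

\section{Stable methods and the chaining effect}\label{Sec: chaining}

Given $x,y\in(X,d)$, gluing $x$ to $y$ produces the pseudometric
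\[d^{xy}(a,b):=\min\{d(a,b),\ d(a,x)+d(y,b),\ d(a,y)+d(x,b)\}.\]
It satisfies $d^{xy}(x,y)=0$ and $\|d-d^{xy}\|\leq d(x,y)$. We also write $e(X):=\|d-u_{SL}\|$, which vanishes exactly on ultrametric spaces.

Two known devices appear in the next proof. Tuzhilin \cite{Tu} recovers the heights of $SL(X)$ from the distances between $X$ and large simplices. Chepoi and Fichet \cite{CF} obtain an ultrametric nearest to $d$ by shifting $u_{SL}$.

\begin{theorem}\label{Th: bounds}
Let $\T$ be regular and $L$-stable. For every $(X,d)$ there is an ultrametric $\hu$ on $X$ with $(X,\hu)\cong\T(X)$ such that:
\begin{itemize}
\item[a)] $\hu\leq L\,u_{SL}$;
\item[b)] if $\T$ satisfies I, then $\hu\geq u_{SL}-(L-1)\diam X$;
\item[c)] if $\T$ satisfies A1, then $\hu\geq u_{SL}-\frac{L-1}{2}\,e(X)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\hu:=\hu_d$ be given by Proposition \ref{Prop: label}, and fix $x\neq y$.

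a) For $0\leq t<1$, $d_t:=(1-t)d+t\,d^{xy}$ is a metric. By iii),
\[\hu(x,y)\leq\hu_{d_t}(x,y)+L\,d(x,y).\]
By ii), $\hu_{d_t}(x,y)\to0$ as $t\to1$. Hence $\hu\leq Ld$, and Remark \ref{Rem: chain} applies.

b) Let $D:=\diam X$, $\delta:=u_{SL}(x,y)$ and $A:=\{z\mid u_{SL}(x,z)<\delta\}$. Let $d'$ be the pseudometric equal to $D+\delta$ between $A$ and $X\setminus A$, and to $0$ otherwise. The values of $d$ between $A$ and $X\setminus A$ lie in $[\delta,D]$, so $\|d-d'\|\leq D$.

Put $d_t:=(1-t)d+td'$ and let $t\to1$. By stability and I, the diameter of $(X,\hu_{d_t})$ tends to $D+\delta$. By ii), the diameters of $A$ and $X\setminus A$ in this space tend to $0$. Thus $\hu_{d_t}(x,y)\to D+\delta$, and iii) gives $\hu(x,y)\geq D+\delta-LD$.

c) Let $v:=u_{SL}+e(X)/2$ on pairs of distinct points. This is an ultrametric and $\|d-v\|\leq e(X)/2$. By iii) and iv), $\hu(x,y)\geq v(x,y)-L\,e(X)/2$.
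\end{proof}

\begin{proof}[Proof of Theorem \ref{Th: main}]
In all four cases $\T$ is regular, and we apply Theorem \ref{Th: bounds} with $L=1$. In cases a), b) and c) condition I holds, so $\hu=u_{SL}$ and $\T(X)\cong SL(X)$.

In case c) we also have $u_X\leq u_{SL}=\hu$, as in the proof of Theorem \ref{Th: top}. In case d) we have $\hu\leq u_{SL}\leq u_X$. The ultrametrics $\hu$ and $u_X$ are isometric, so their sums over all pairs are equal. In both cases this forces $u_X=u_{SL}$.
\end{proof}

Part a) of Theorem \ref{Th: bounds} is a quantitative chaining effect: if any two points of $X$ are joined by a $t$-chain, then $\T$ merges all of $X$ by height $Lt$. The qualitative effect needs no Lipschitz bound.

\begin{theorem}\label{Th: chaining}
Let $\T$ be regular and convergent. If $(X_k,d_k)$ converges to a connected compact metric space $K$, then $\diam\T(X_k)\to0$.
\end{theorem}

\begin{proof}
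Otherwise, after passing to a subsequence, $\diam\T(X_k)>\eta>0$ for all $k$. By Lemma \ref{Lem: levels}, the heights $h_n(\T(X_k))$ converge to numbers $\lambda_n$, uniformly in $n$. The sequence $(\lambda_n)$ is monotone, so its closure $\Lambda$ is countable. Choose $r\in(0,\eta)\setminus\Lambda$.

Any two points of $K$ are joined by an $\varepsilon$-chain, for every $\varepsilon>0$. Transferring chains by correspondences, we find $\varepsilon_k\to0$ such that any two points of $X_k$ are joined by an $\varepsilon_k$-chain. Apply Proposition \ref{Prop: label} to each set $X_k$. By the ultrametric inequality, there are $x_k,y_k\in X_k$ with $d_k(x_k,y_k)\leq\varepsilon_k$ and $\hu_{d_k}(x_k,y_k)>\eta$.

As $d$ moves along the segment from $d_k$ to $d_k^{x_ky_k}$, the number $\hu_d(x_k,y_k)$ varies continuously and tends to $0$. So it equals $r$ at some metric $d'_k$ with $\|d_k-d'_k\|\leq\varepsilon_k$.

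The spaces $X'_k:=(X_k,d'_k)$ also converge to $K$. Interleaving the two sequences gives $\rho(\T(X_k),\T(X'_k))\to0$. Hence $h_n(\T(X'_k))\to\lambda_n$ uniformly in $n$. But $r$ is a height of every $\T(X'_k)$, so $r\in\Lambda$, a contradiction.
\end{proof}

It follows that the instability of $SL(\alpha)$ cannot be removed by changing its output by a bounded factor.

\begin{example}
The method $SL(\alpha)$ of \cite{M1}, with $\alpha\geq1$, runs through the distances $t$ of the input in increasing order. Let $\omega_t(B)$ be the largest size of a subset of $B$ of diameter at most $t$. Two current blocks $B,B'$ are linked if some set $\Delta\subset B\cup B'$ of diameter at most $t$ meets both and satisfies
\[\alpha(\#\Delta-1)\geq\min\{\omega_t(B),\omega_t(B')\}-1.\]
The connected components of the resulting graph are then merged.

Take integers $k\geq3$ and $M>2\alpha k$. Put $B:=\{1,\dots,k\}\cup\{k+i/M\mid 1\leq i\leq M\}$ and $Z_k:=B\cup(-B)\subset\mathbb{R}$. At $t=1$ the blocks are $B$ and $-B$. For $1\leq t<k$, a set $\Delta$ as above has fewer than $2k$ points, while $\omega_t(B)\geq M+1$. So these blocks are not merged before height $k$.

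The spaces $X_k:=\frac1kZ_k$ converge to $[-1,1]$, and their $SL(\alpha)$ outputs have diameter at least $1$. By Theorem \ref{Th: chaining}, no regular convergent method is bounded below by a positive multiple of $SL(\alpha)$.
\end{example}

The remaining examples show that the hypotheses cannot be relaxed. First, A1$_5$ cannot be replaced by A1$_4$ in Theorem \ref{Th: main}, even if all the heights are those of $SL$.

\begin{example}\label{Ex: four}
Let $a$ be the infinite tree with parent function
\[p(2)=1,\quad p(3)=2,\quad p(4)=1,\quad p(5)=2,\quad p(k)=k-1\ \ (k\geq6),\]
and let $b$ be obtained by exchanging the numbers $3$ and $4$. For a nonincreasing, eventually zero sequence $h$, define $a(h)$ and $b(h)$ using any sufficiently long truncations. We have $\partial_3a=\partial_3b$. We also have $\partial_1a=\partial_1b$, since in both trees the fused root has children $3,4,5$. Hence
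\begin{equation}\label{Eq: wall}
a(h)\cong b(h)\qquad\text{if }h_1=h_2\text{ or }h_3=h_4.
\end{equation}

Let $h(X)$ be the sequence of heights of $SL(X)$. Call $X$ \emph{balanced} if $2$ and $4$ are levels of $SL(X)$ and each block of $P_2$ contains two blocks of $P_4$. Let $\T(X)$ be a copy of $b(h(X))$ if $X$ is balanced, and of $a(h(X))$ otherwise. Both spaces have $\#X$ points, so the copy can be placed on $X$.

Let us check that $\T$ is $1$-stable. Let $R$ be an optimal correspondence between $X$ and $Y$, with distortion $\delta$. By Proposition \ref{Prop: CM} and Lemma \ref{Lem: levels}, $\|h(X)-h(Y)\|\leq\delta$. This suffices if both spaces or neither are balanced.

Otherwise, let $X_t$ be the metric quotient of $R$ with the pseudometric $(1-t)d_X+td_Y$. Then $X_0\cong X$, $X_1\cong Y$ and $\|h(X_s)-h(X_t)\|\leq|s-t|\delta$. If $2$ and $4$ were levels of every $SL(X_t)$, the $\{2,4\}$-type would be constant, which it is not. So \eqref{Eq: wall} applies to some $h(X_t)$, and
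\[\rho(\T(X),\T(Y))\leq t\delta+(1-t)\delta=\delta.\]

An ultrametric space with at most four points is determined by its heights and by whether it is balanced. It follows that $\T$ satisfies A1$_4$. Now let $U$ be a five-point ultrametric space with all five levels and parent function $p(k)=k-1$. In $\T(U)$ node $4$ has parent $1$, so $\T(U)\not\cong U=SL(U)$.
\end{example}

Next, every part of Theorem \ref{Th: main} fails for each Lipschitz constant $L>1$, and the bounds a) and c) of Theorem \ref{Th: bounds} are attained.

\begin{example}\label{Ex: L}
For $L>1$, define
\begin{align*}
u^+&:=\min\{L\,u_{SL},\ u_{SL}+\tfrac{L-1}{2}e(X)\},\\
u^-&:=\max\{\tfrac12u_{SL},\ u_{SL}-\tfrac{L-1}{2}e(X)\}.
\end{align*}
Each is an increasing function of $u_{SL}$ vanishing at $0$, and so is an ultrametric. Both methods are permutation invariant and satisfy A1. A correspondence of distortion $\delta$ changes $u_{SL}$ by at most $\delta$, and hence $e$ by at most $2\delta$, as is also noted in \cite{Cl}. So both methods are $L$-stable.

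Clearly $u^+$ satisfies A3. Adding points cannot increase $u_{SL}$ or decrease $e$, so $u^-$ satisfies A2. On $\{0,1,2,3\}\subset\mathbb{R}$ we have $e=2$ and $u^+=L\,u_{SL}$. On a triangle with sides $1,1,1+e$, with $e>0$ small, $u^-=u_{SL}-\frac{L-1}{2}e$ on distinct points.

The methods $2u_{SL}$, $u^+$ and $u^-$ also show that I, A2 and A3$'$, respectively, cannot be omitted from Theorem \ref{Th: top}.
\end{example}

\begin{example}
The method $\frac12u_{SL}$ shows that I is needed in parts a) and c) of Theorem \ref{Th: main}.

In parts a) and b), isometry cannot be improved to equality. On a triangle with sides $r_1<r_2<r_3$, merge the pair at distance $r_2$ at height $r_1$, and add the third point at height $r_2$. Use $SL$ on all other spaces. This method is permutation invariant, is $1$-stable and satisfies A1.

Finally, Theorem \ref{Th: chaining} fails for methods which are only stable. For $\#X\geq2$ put
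\[u_X:=\frac{\diam X}{\diam SL(X)}\,u_{SL}.\]
The factor is continuous away from the one-point space, and $\diam\T(X)=\diam X$ gives continuity at that space too. So the method is stable and permutation invariant, but it does not collapse samples of an interval.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Hypotheses & Conclusion & Reference\\
\hline
I, II & $\T=SL$ & \cite{CM,CMRS}\\
A1, A2, A3 & $\T=SL$ & \cite{M3}\\
\hline
I, A2, A3$'$ & $\T=SL$ & Theorem \ref{Th: top}\\
$1$-stable, I, permutation invariant & $\T(X)\cong SL(X)$ & Theorem \ref{Th: main}\\
$1$-stable, A1$_5$ & $\T(X)\cong SL(X)$ & Theorem \ref{Th: main}\\
$1$-stable, I, A2 & $\T=SL$ & Theorem \ref{Th: main}\\
$1$-stable, A3 & $\T=SL$ & Theorem \ref{Th: main}\\
\hline
$1$-stable, A1$_4$ & not unique & Example \ref{Ex: four}\\
$L$-stable ($L>1$), A1, one of A2, A3 & not unique & Example \ref{Ex: L}\\
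\hline
\end{tabular}
\medskip
\caption{Conditions which do and do not determine $SL$.}
\label{Table}
\end{table}

\section{Conclusions}

The stability inequality of Carlsson and M\'emoli can replace the monotonicity conditions II and A2 in the characterization of $SL$. Together with permutation invariance and the two-point normalization, it determines the isometry class of every output. Without permutation invariance, the same is true once the method is known to fix ultrametric spaces with at most five points.

This limits what any unchaining method can achieve. Complete linkage, average linkage, $SL(\alpha)$ and its variant $SL^*(\alpha)$ all satisfy A3 \cite{M3}. A method satisfying A3 which differs from $SL$ on even one input must increase some Gromov--Hausdorff distance. If it keeps two parts of a connected compact space apart on arbitrarily fine samples, it is not even convergent.

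\end{document}
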